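# Deviation-of-Information beyond Time and Event Triggers: Optimal Tails under Independent Delays or Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deviation-of-information (DoI) is the distance between a sensor signal and the freshest value that a monitor has received. Noroozi and Fidler found that time-triggered and event-triggered sampling give similar DoI tails in a lossless queue. We determine how well any stationary sampler without feedback can do at a given mean update rate, if messages may overtake each other or get lost. For independent delays, under regularity conditions on the delays and the signal, the optimal DoI quantile is $g(\Delta^*_\varepsilon)$ in the sense of the upper limit as $\varepsilon\to0$. Here $g$ is the almost-sure growth envelope of the signal and $\Delta^*_\varepsilon$ is essentially the optimal age-of-information quantile. For Poisson events and exponential delays this has order $\sqrt{\ln(1/\varepsilon)}$ and needs an unbounded peak rate, whereas either trigger with a fixed parameter gives order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. For centered random walks with bounded steps we obtain a law of the iterated logarithm. For a first-in first-out queue with light-tailed iid service and iid losses, and light-tailed Lévy signals, we find the optimal tail decay rate of causal samplers at every mean update rate. For signals without drift it does not depend on that rate.

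## I. Introduction

A sensor produces a random signal $X(t)$, and a monitor at the far end of a network tries to follow it. Message $n$ is sent at time $A(n)$ and carries the value $X(A(n))$. The sampler gets no feedback, and the monitor holds the freshest value it has received. The age-of-information (AoI) $\Delta$ is the age of that value, and the deviation-of-information (DoI) $\Phi$ is its distance from the current signal. We write $\Delta_\varepsilon,\Phi_\varepsilon$ for the quantiles that are exceeded with probability at most $\varepsilon$, and $\ell=\ln(1/\varepsilon)$.

Noroozi and Fidler [1] bound these tails for a sensor that counts events of rate $\lambda$. Their time-triggered system sends every $w$ time units, and their event-triggered system sends every $\alpha$ events. In their examples the two achieve similar DoI, the latter at lower utilization. They observe the correspondence $\Phi_\varepsilon=\lambda\Delta_\varepsilon$ for deterministic events and note that it fails for random events. They also name non-monotone signals as a difficulty.

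We ask how far any other sampler can improve on these triggers at the same mean rate. Our first result concerns independent delays, which may be infinite. Let $\Delta^*_\varepsilon$ be the best AoI quantile at mean rate $r$, up to an additive $1/r$. Let $g(t)$ describe the almost-sure growth of the signal over a time $t$. Under the conditions of Sec. IV,

$$\inf_{\text{samplers of mean rate}\,\le\, r}\ \limsup_{\varepsilon\to0}\ \frac{\Phi_\varepsilon}{g(\Delta^*_\varepsilon)}=1 .$$

Thus the large deviations of the signal can be removed from the DoI tail, and its almost-sure behavior cannot. For counters, $g(t)=\lambda t$, so the correspondence in [1] is restored for random events and is optimal. For Poisson events and exponential delays of rate $\mu$ we obtain the following asymptotics.

| time-triggered, fixed $w$ | event-triggered, fixed $\alpha$ | optimum at mean rate $r$ |
|---|---|---|
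| $2\ell/\ln\ell$ | $\ell/\ln\ell$ | $\lambda\sqrt{2\ell/(\mu r)}$ |

For a centered random walk with bounded steps and variance $\sigma^2$ per unit time, the optimum is $\sigma\sqrt{2\Delta^*_\varepsilon\ln\ln\Delta^*_\varepsilon}$ in the same upper-limit sense.

Our second result adds iid losses to the first-in first-out (fifo) queue of [1]. For light-tailed service and light-tailed Lévy signals, it gives the optimal decay rate of causal samplers as a function of $r$. For Poisson counters and large enough thresholds, the event trigger is optimal. Without drift, the best decay rate can be approached at arbitrarily small utilization.

Both results need a network in which one message can stand in for another. They do not change the numbers in [1] for the lossless fifo queue.

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV introduces our sampler and the pathwise lemma behind both upper bounds. Sec. V proves the main results and Sec. VI concludes.

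## II. Related Work

The closest work is [1], which its authors extend to hybrids of the two triggers in [2]. Wang, Chen, and Ephremides [3] compute the mean distortion of a Poisson counter under periodic, threshold, and zero-wait sampling. For counters, DoI is essentially the version age of [4]. These works evaluate specified policies.

For Wiener signals, the advantage of threshold sampling in mean-square error goes back to [5]. Optimal policies with acknowledgments are known for random delays [6] and unreliable channels [7]. Threshold sampling under losses is studied in [8], and [9] triggers on new extremes of the signal. The criterion in these works is quadratic. We are not aware of an earlier characterization of the optimal error tail over feedback-free samplers in the networks considered here.

AoI tails are bounded for periodic sources in [10] and for parallel paths with overtaking in [11]. Periodic sampling minimizes the mean AoI under independent delays [12], and our Lem. 2 is an elementary tail version of that fact.

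Our sampler borrows two ideas. One is the statistical sample-path envelope of the stochastic network calculus [13]. The other is Page's cumulative-sum test [14], which is our alarm when the envelope is linear. In the network calculus, the probability of violating an envelope is added to $\varepsilon$. Here a violation causes extra messages, so its probability is charged to the mean rate instead.

## III. Sensor Model and Performance Metrics

### A. Sensor Model

The signal $X(t)$, $t\in\mathbb R$, is real-valued, right-continuous with left limits, and has stationary increments $X(s,t)=X(t)-X(s)$.

A *sampler* is a locally finite point process $N$ of sending times that is jointly stationary with these increments. Multiple points are allowed. Its *mean rate* is $\mathsf E N(0,1]$. There is no feedback, that is, $(X,N)$ is independent of the randomness of the network.

A sampler is *causal* if its messages up to time $t$ depend only on the increments up to $t$ and on private randomness independent of $X$. It is *signal-agnostic* if $N$ is independent of $X$. The two triggers of [1] are taken with uniformly random phase. For a Wiener signal, the event trigger is the steady-state version of sending whenever the signal has moved by $\alpha$ from the last sample.

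### B. Definition of Performance Metrics

By stationarity it suffices to observe time $0$. Let $\Delta$ be the smallest age of a message received by then, and let

$$\Phi=|X(-\Delta,0)|,\qquad \Phi_\varepsilon=\inf\{k:\mathsf P[\Phi>k]\le\varepsilon\}.$$

If nothing has been received, $\Delta=\Phi=\infty$. The quantile $\Delta_\varepsilon$ is defined likewise. The *decay rate* is

$$\Gamma=\sup\{\gamma\ge0:\mathsf E e^{\gamma\Phi}<\infty\},$$

with $\sup\emptyset=0$. Equivalently, $\limsup_{\varepsilon\to0}\Phi_\varepsilon/\ell=1/\Gamma$.

For counters, $\Phi$ is the process $\Phi(t)$ of [1] in steady state. We do not use the per-message formula for its peaks, which presumes that message $n+1$ replaces message $n$. We write $\mathsf M_Z(\theta)=\mathsf Ee^{\theta Z}$.

## IV. Signal and AoI Statistics

### A. Network Models

*Independent delays.* Messages have iid delays $Y\in[0,\infty]$. Put

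$$h(s)=-\ln\mathsf P[Y>s],\qquad H(t)=\int_0^th(s)\,ds .$$

We assume that $0<h(s)<\infty$ for all $s>0$, which excludes a positive minimal delay. We also assume that for some $a\ge1$,

$$xH(t)\le H(xt)\le x^aH(t)\qquad(x\ge1,\ t>0).\tag{1}$$

The left inequality is automatic, since $H$ is convex.

Examples are exponential and Weibull delays. Another is *pure loss*, where $Y=\infty$ with probability $e^{-c}$ and $Y=0$ otherwise, so that $H(t)=ct$. With finite delays this network is a max-plus server in the sense of [1, Def. 1], with $S(\nu,n)=Y(n)$.

*Lossy queue.* Messages pass a fifo queue with iid service times $L(n)>0$ and depart at

$$D(n)=\sup_{\nu\le n}\Big\{A(\nu)+\sum_{i=\nu}^nL(i)\Big\}.$$

After service, each message is lost independently with probability $p=e^{-c}\in(0,1)$. We assume that some $\theta_0>0$ satisfies $\mathsf M_L(\theta_0)=e^c$.

Both networks are *monotone*: if some messages are deleted and the others keep their delays, service times, and losses, none of the others is received later.

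### B. Statistical Characterization

**Definition 1 (Growth envelope).** Let $g$ be continuous and increasing on $[0,\infty)$ with $g(0)=0$, and suppose that for some $\beta\in(0,1]$,

$$x^\beta g(t)\le g(xt)\le xg(t)\qquad(x\ge1,\ t>0).\tag{2}$$

The signal has *growth envelope* $g$ if the following two conditions hold.

* **(S1)** $\limsup_{t\to\infty}|X(-t,0)|/g(t)=1$ almost surely.
* **(S2)** For every $q>0$ there are $b,K\ge0$ such that for all $z\ge1$,
$$\mathsf P\big[\,|X(-t,0)|>b+zg(t)\text{ for some }t\ge0\,\big]\le Kz^{-q}.$$

**Lemma 1 (Examples).** *The following counters of event rate $\lambda>0$ have growth envelope $g(t)=\lambda t$:*

*(a) stationary ergodic counters with a positive minimal distance between events;*

*(b) stationary renewal counters, such as Poisson, whose inter-event time satisfies $\mathsf P[I\le x]=O(x^\nu)$ as $x\to0$ for some $\nu>0$.*

*Further, (c) a centered Lévy process with bounded jumps and variance $\sigma^2t>0$ has growth envelope $g(t)=\sigma\sqrt{2t\ln\ln(t+e^e)}$.*

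*Proof.* Condition (S1) is the ergodic theorem in (a) and (b), and the law of the iterated logarithm [15, §48] in (c). In (c), (2) holds with $\beta=1/2$, because $\ln\ln(t+e^e)$ is positive, increasing, and concave. It remains to check (S2) for large $z$.

*(a)* Take $b=1$. The event is empty for large $z$.

*(b)* Take an integer $b\ge\max\{1,q/\nu\}$. Suppose $X(-t,0)=n+1>b+z\lambda t$. Then $n\ge b$, and the $n$ gaps that precede the last event before time $0$ sum to at most $n/(z\lambda)$. These gaps are iid, so Chernoff's bound gives probability at most $(e\,\mathsf M_I(-z\lambda))^n$. Since $\mathsf M_I(-\theta)=O(\theta^{-\nu})$, the sum over $n\ge b$ is $O(z^{-\nu b})$.

*(c)* Let $J>0$ bound the jumps, and take $b=n(1+J)$ with an integer $n\ge q$. Exceeding $b$ within time $1/z$ requires $n$ successive moves larger than one. By Kolmogorov's inequality and the strong Markov property, this has probability at most $(\sigma^2/z)^n$.

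For $t\in[\tau_i,2\tau_i]$, where $\tau_i=2^i/z$ and $i\ge0$, use Bernstein's maximal inequality

$$\mathsf P\Big[\sup_{t\le s}|X(-t,0)|>y\Big]\le2\exp\Big(-\frac{y^2}{2(\sigma^2s+Jy/3)}\Big)$$

with $s=2\tau_i$ and $y=zg(\tau_i)\ge\sigma\sqrt{2^iz}$. The bound is at most

$$2\big(\ln(\tau_i+e^e)\big)^{-z^2/4}+2\exp\big(-3\sigma\sqrt{2^iz}/(4J)\big).$$

Summed over $i$, the first terms give $O(e^{-z^2/4}\ln z)$. The second terms also decay faster than every power of $z$. ∎

**Lemma 2 (AoI bounds).** *Consider independent delays.*

*(a) For a sampler of mean rate at most $r$ and an event $E$ determined by $(X,N)$ with $\pi=\mathsf P[E]>0$,*
$$\mathsf P[E,\ \Delta>t]\ge\pi\, e^{-rH(t)/\pi}.$$
*This also holds for the lossy queue with $H(t)=ct$.*

*(b) Periodic sampling at rate $\rho$ has $\mathsf P[\Delta>t+1/\rho]\le e^{-\rho H(t)}$.*

*Proof.* Let $\Sigma(t)$ be the sum of $h(s)$ over the ages $s\le t$ of all messages sent by time $0$. Given $(X,N)$, the event $\Delta>t$ has probability $e^{-\Sigma(t)}$. For the lossy queue this is a lower bound if we take $h\equiv c$.

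By stationarity $\mathsf E\Sigma(t)\le rH(t)$, so $\mathsf E[\Sigma(t)\mid E]\le rH(t)/\pi$. Jensen's inequality gives (a).

For (b), monotonicity of $h$ gives $h(s)\ge\rho\int_{(s-1/\rho)^+}^sh$. For the ages $s\le t+1/\rho$ these intervals cover $[0,t]$. Hence $\Sigma(t+1/\rho)\ge\rho H(t)$. ∎

Define $\Delta^*_\varepsilon$ by

$$rH(\Delta^*_\varepsilon)=\ell .\tag{3}$$

By Lem. 2, every sampler of mean rate at most $r$ has $\Delta_\varepsilon\ge\Delta^*_\varepsilon$, and periodic sampling achieves $\Delta_\varepsilon\le\Delta^*_\varepsilon+1/r$.

### C. Envelope-Triggered Sampling

**Definition 2 (Envelope trigger).** Take jointly stationary streams of *candidate* times with levels $j=0,1,\dots$ and rates $r_j$, independent of the signal. For $j\ge1$ let $f_j\ge0$ be continuous and non-decreasing. *Alarm $j$* is on at time $t$ if

$$|X(t-u,t)|>f_j(u)\quad\text{for some }u\ge0 .$$

Every candidate of level $0$ is sent. A candidate of level $j\ge1$ is sent if and only if alarm $j$ is on at its time.

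This sampler is causal, and its mean rate is

$$r_0+\sum_{j\ge1}r_j\,\mathsf P[\text{alarm }j\text{ is on at time }0].\tag{4}$$

Attach the network randomness to the candidates, and imagine that all of them are sent. Let $\Delta_j$ be the smallest age of a candidate of level at most $j$ that would then be received by time $0$. The variables $\Delta_0\ge\Delta_1\ge\cdots$ are independent of the signal. Put $V(t)=\sup_{0\le u\le t}|X(-u,0)|$.

**Lemma 3 (Pathwise DoI bound).** *In a monotone network with $\Delta_0<\infty$, the envelope trigger satisfies $\Delta\le\Delta_0$ and, for every $m\ge1$,*

$$\Phi\le\sum_{j=1}^mf_j(\Delta_{j-1}-\Delta_j)+V(\Delta_m).$$

*Proof.* All candidates of level $0$ are sent, so monotonicity gives $\Delta\le\Delta_0$. Put $s_j=\min\{\Delta,\Delta_j\}$, so that $s_0=\Delta$ and

$$\Phi\le\sum_{j=1}^m|X(-s_{j-1},-s_j)|+|X(-s_m,0)|.$$

The last term is at most $V(\Delta_m)$. The $j$th term vanishes unless $s_j<s_{j-1}$.

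In that case $s_j=\Delta_j<\min\{\Delta,\Delta_{j-1}\}$. Since $\Delta_j<\Delta_{j-1}$, the candidate that defines $\Delta_j$ has level $j$. Had it been sent, it would have been received, contradicting $\Delta_j<\Delta$. So alarm $j$ is off at time $-\Delta_j$, and the term is at most $f_j(s_{j-1}-s_j)\le f_j(\Delta_{j-1}-\Delta_j)$. ∎

## V. DoI Bounds

### A. Independent Delays

**Theorem 1 (Optimal DoI quantile).** *Consider independent delays as in Sec. IV-A, a signal with growth envelope $g$, and a rate $r>0$.*

*(a) Every sampler of mean rate at most $r$, causal or not, satisfies*
$$\limsup_{\varepsilon\to0}\Phi_\varepsilon/g(\Delta^*_\varepsilon)\ge1 .$$

*(b) For every $\eta>0$ there is a causal sampler of mean rate at most $r$, not depending on $\varepsilon$, with*
$$\limsup_{\varepsilon\to0}\Phi_\varepsilon/g(\Delta^*_\varepsilon)\le1+\eta\quad\text{and}\quad\limsup_{\varepsilon\to0}\Delta_\varepsilon/\Delta^*_\varepsilon\le1+\eta .$$

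*(c) If $X(-t,0)/t\to\lambda>0$ almost surely, then $\Phi_\varepsilon\ge(1-o(1))\lambda\Delta^*_\varepsilon$ uniformly over all samplers of mean rate at most $r$.*

By (b), optimal DoI costs nothing in AoI to first order. By (c), for the counters of Lem. 1 it does not help to retune the sampler for each $\varepsilon$.

For centered signals, retuning can help. Take a Wiener signal and pure loss, and send $n=\lceil\ell/c\rceil$ copies whenever the signal has moved by $\sigma\sqrt{n/r}$. The mean rate is $r$, and $\Phi_\varepsilon\le\sigma\sqrt{n/r}\sim\sigma\sqrt{\Delta^*_\varepsilon}$. The iterated logarithm in (a) is therefore the price of serving all $\varepsilon$ with one sampler.

*Proof.* Fix $\delta\in(0,1)$ and abbreviate $T=\Delta^*_\varepsilon$.

**Construction for (b).** Put $\kappa=\beta/(4a)$ and $q=3/\kappa$, and take $b,K$ from (S2). Use periodic candidate streams with independent uniform phases and rates

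$$r_0=\frac r{1+\delta},\qquad r_1=R,\qquad r_{j+1}=r_j^2\quad(j\ge1).$$

The envelopes are

$$f_1(u)=b_1+(1+\delta)g(u),\qquad f_{j+1}(u)=b+r_j^\kappa g(u)\quad(j\ge1).$$

Choose $R\ge\max\{4,4r^2\}$ so large that

$$K\sum_{j\ge1}r_j^{-1}\le\frac{r-r_0}2,\qquad 2\sum_{j\ge1}r_j^{-\kappa}\le\delta .$$

By (S2), level $j+1$ contributes at most $r_j^2Kr_j^{-3}=K/r_j$ to (4). By (S1), $\sup_u\{|X(-u,0)|-(1+\delta)g(u)\}$ is almost surely finite. So we can choose $b_1$ such that level $1$ contributes at most $(r-r_0)/2$. The mean rate is then at most $r$.

**Tail bound for (b).** Let $\varepsilon$ be so small that $T\ge1$, and put

$$t_0=(1+\delta)^2T+1/r_0,\qquad t_j=2r_j^{-1/(2a)}T\quad(j\ge1).$$

Apply Lem. 2(b) to each stream. By (1) and (3), $\mathsf P[\Delta_0>t_0]\le\varepsilon^{1+\delta}$, which already gives the AoI claim. For $j\ge1$ we have $t_j\ge r_j^{-1/(2a)}T+1/r_j$ and $\sqrt{r_j}\ge j\sqrt R\ge2jr$. Hence

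$$\mathsf P[\Delta_j>t_j]\le\exp\big(-r_jH(r_j^{-1/(2a)}T)\big)\le\exp\big(-\sqrt{r_j}\,H(T)\big)\le\varepsilon^{2j}.$$

So $\Delta_j\le t_j$ holds for all $j$ outside an event of probability $o(\varepsilon)$. By (2),

$$g(t_j)\le2r_j^{-2\kappa}g(T)\qquad(j\ge1).\tag{5}$$

By (1)–(3), $g(T)$ is at least of order $\ell^{\beta/a}$ and at most of order $\ell$. Let $m\ge1$ be the first index with $r_m\ge1/\varepsilon$. Then $m=O(\ln\ell)=o(g(T))$, and $g(t_m)\to0$ by (5). Condition (S2) with $z=1/g(t_m)$ gives

$$\mathsf P[V(t_m)>b+1]\le Kg(t_m)^q=O(\varepsilon^6\ell^q)=o(\varepsilon).$$

Outside an event of probability $o(\varepsilon)$, Lem. 3 and (5) now yield

$$\Phi\le b_1+(1+\delta)g(t_0)+mb+1+2g(T)\sum_{j\ge1}r_j^{-\kappa}\le\big((1+\delta)^3+\delta+o(1)\big)g(T).$$

Taking $\delta$ small proves (b).

**Lower bound (a).** We show that some old messages are almost surely far from the current signal, and then estimate the probability that the monitor holds one of them.

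We use the following form of the ergodic theorem. A stationary point process of finite mean rate has an almost sure density $\lim_t N[-t,0]/t$, whose expectation is the mean rate. This density is positive whenever the process is non-empty, because on the invariant event of zero density every bounded interval has expected count zero.

We may assume that $N$ is almost surely non-empty, since otherwise $\Phi_\varepsilon=\infty$ for small $\varepsilon$. Define

$$B(t)=\sup_{u\ge0}\{|X(t-u,t)|-2g(u)\}.$$

By (S1) and (2), almost surely $B(t)$ is finite for all $t$. For each integer $z$, the sending times with $B\le z$ form a stationary point process. Almost surely one of these processes is non-empty, and hence has positive density. Fix such a $z$, which may be random.

Choose $\xi$ with $2\xi^\beta=\delta/3$. By positive density, for all large $t$ there is a message of age $s\in[(1-\xi)t,t]$ with $B(-s)\le z$. By (2),

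$$|X(-s,0)|\ge|X(-t,0)|-z-2g(\xi t)\ge|X(-t,0)|-z-\delta g(t)/3 .$$

With (S1), it follows that almost surely there are messages of arbitrarily large age $s$ with

$$|X(-s,0)|>(1-\delta)g(s).\tag{6}$$

Next, the density of $N$ is at most $r$ on an event of positive probability. On this event, split $[0,s]$ into $n$ equal blocks of ages, with $n$ fixed. As $s\to\infty$, each block contains at most $(r+o(1))s/n$ messages. So the sum $\Sigma$ from the proof of Lem. 2 satisfies

$$\Sigma(s)\le(r+o(1))\frac sn\sum_{i=1}^nh(is/n)\le(r+o(1))H\big((1+1/n)s\big).$$

Taking $n$ large and using (1), we obtain for all large $s$ that

$$\Sigma(s)\le(1+\delta)rH(s).\tag{7}$$

Let $E_i$ be the event that some message of age $s\in[i,i+1)$ satisfies (6) and (7). With positive probability, infinitely many $E_i$ occur. By the Borel–Cantelli lemma, $\mathsf P[E_i]\ge i^{-2}$ for infinitely many $i$.

Given $(X,N)\in E_i$ with $i\ge1$, that message has been received and no fresher one has with probability at least $\mathsf P[Y\le1]e^{-(1+\delta)rH(i+1)}$. Hence, for infinitely many $i$,

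$$\mathsf P[\Phi>(1-\delta)g(i)]\ge i^{-2}\,\mathsf P[Y\le1]\,e^{-(1+\delta)rH(i+1)}>e^{-rH((1+2\delta)i)}=:\varepsilon_i .$$

The last step holds for large $i$. Indeed, (1) gives $H((1+2\delta)i)\ge(1+2\delta)H(i)$, $H(i+1)/H(i)\to1$, and $H(i)\ge iH(1)$.

Since $\Delta^*_{\varepsilon_i}=(1+2\delta)i$, inequality (2) gives $\Phi_{\varepsilon_i}\ge\frac{1-\delta}{1+2\delta}\,g(\Delta^*_{\varepsilon_i})$. Letting $\delta\to0$ proves (a).

**Lower bound (c).** Let $E$ be the event that $X(-u,0)>(1-\delta)\lambda t$ for all $u\ge t$. Its probability $\pi_t$ tends to one and does not depend on the sampler. Lem. 2(a) gives

$$\mathsf P[\Phi>(1-\delta)\lambda t]\ge\pi_t\,e^{-rH(t)/\pi_t}.\tag{8}$$

For $t=(1-\delta)T$, the right side is at least $\pi_te^{-(1-\delta)\ell/\pi_t}$, which exceeds $\varepsilon$ for small $\varepsilon$. Thus $\Phi_\varepsilon\ge(1-\delta)^2\lambda T$. ∎

The sampler in (b) has unbounded peak rate. If events are at least $d>0$ apart, levels $0$ and $1$ suffice, so the peak rate is bounded. In that case $V(t_1)\le1+t_1/d\le1+\delta\lambda T$ for large $R$, and Lem. 3 applies with $m=1$.

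### B. Lossy Queue

We now turn to a network of finite capacity. Let $X$ be a non-deterministic Lévy process with mean $\lambda t$, where $\lambda\ge0$. Assume that $\Lambda(\gamma)=\ln\mathsf Ee^{\gamma X(0,1)}$ is finite for all real $\gamma$.

On $[0,\infty)$, the function $\bar\Lambda(\gamma)=\max\{\Lambda(\gamma),\Lambda(-\gamma)\}$ increases continuously and strictly from $0$ to $\infty$. Also, $\bar\Lambda(\gamma)>\lambda\gamma$ for $\gamma>0$. Define $\gamma_0$ by $\bar\Lambda(\gamma_0)=\theta_0$.

**Theorem 2 (Optimal decay rate).** *For this signal and the lossy queue, the supremum of $\Gamma$ over all causal samplers of mean rate at most $r>0$ is*

$$\min\{\gamma_0,\ cr/\lambda\},$$

*where $cr/0=\infty$. It is approached by envelope triggers with two levels.*

*Proof.* **Rate constraint.** If $\lambda>0$, then (8) holds with $H(t)=ct$. Letting $t\to\infty$ and then $\delta\to0$ gives $\Gamma\le cr/\lambda$.

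**Capacity constraint.** Suppose $\mathsf Ee^{\gamma\Phi}<\infty$ with $\gamma>0$, and fix $k$ with $\mathsf P[\Phi\le k]\ge1/2$. Let $\Phi(-t)$ be the DoI at time $-t$. Let $W$ be the total service time of a fresh sequence of messages, up to and including the first one that is not lost.

Condition on $(X,N)$ and on the history of the queue up to time $-t$, with $\Phi(-t)\le k$. The first message to depart after $-t$ is lost with probability $p$. The later ones have not yet started service. So nothing is received in $(-t,0]$ with conditional probability at least $p\,\mathsf P[W>t]$, and then $\Phi\ge|X(-t,0)|-k$.

By causality, $X(-t,0)$ is independent of $\Phi(-t)$. Therefore, for all $t>0$,

$$\mathsf Ee^{\gamma\Phi}\ge\tfrac12\,p\,e^{-\gamma k}\,\mathsf P[W>t]\,e^{\bar\Lambda(\gamma)t}.$$

Thus $\mathsf M_W(\theta)<\infty$ for all $\theta<\bar\Lambda(\gamma)$. But $\mathsf M_W(\theta_0)=\sum_{n\ge1}(1-p)p^{n-1}e^{cn}=\infty$. Hence $\bar\Lambda(\gamma)\le\theta_0$, that is, $\gamma\le\gamma_0$.

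**Construction.** Fix $\delta\in(0,1)$ and put

$$w=\frac c{(1-\delta)\theta_0},\qquad r_0=(1-\delta)\min\{r,\theta_0/c\},$$

so that $r_0w\le1$. Take candidates with period $w$ and uniform phase, and let $U$ be independent and uniform on $[0,1)$. Candidate $n$ has level $0$ if $\lfloor U+nr_0w\rfloor>\lfloor U+(n-1)r_0w\rfloor$, and level $1$ otherwise. Level $0$ then has rate $r_0$, and any $n$ consecutive candidates contain at least $nr_0w-1$ of level $0$.

Use $f_1(u)=b+(\lambda+\delta)u$. By the strong law of large numbers, the alarm probability tends to zero as $b\to\infty$. Choose $b$ so that (4) is at most $r$. Lem. 3 gives

$$\Phi\le b+(\lambda+\delta)(\Delta_0-\Delta_1)+V(\Delta_1).\tag{9}$$

**Tail bound.** Suppose all candidates are sent, and let $\Delta'$ be the age of the last one to depart by time $0$. If $\Delta'>t\ge w$, the candidate with age in $(t-w,t]$ has sojourn time above $t-w$. As in [1, Lem. 1], the union and Chernoff bounds give

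$$\mathsf P[\Delta'>t]\le e^{-\theta_0(t-w)}\sum_{n\ge0}e^{c(n+1)-\theta_0wn}=O(e^{-\theta_0t}).$$

Further, $\Delta_1=\Delta'+wG$, where $G$ is independent of $\Delta'$ and $\mathsf P[G\ge n]=p^n$. So $\mathsf M_{\Delta_1}(\theta)<\infty$ for $\theta<c/w=(1-\delta)\theta_0$.

Doob's inequality for the exponential martingales gives $\mathsf P[V(t)>y]\le2e^{\bar\Lambda(\gamma)t-\gamma y}$. Since $\Delta_1$ is independent of $X$,

$$\mathsf P[V(\Delta_1)>y]\le2\,\mathsf M_{\Delta_1}(\bar\Lambda(\gamma))\,e^{-\gamma y}.$$

By continuity of $\bar\Lambda$, we conclude that $\mathsf Ee^{\gamma V(\Delta_1)}<\infty$ whenever $\bar\Lambda(\gamma)<(1-\delta)\theta_0$.

Given $\Delta_1$ and $X$, the losses of the older candidates are still iid, and all these candidates have departed. The event $\Delta_0-\Delta_1>u$ requires at least $r_0u-2$ specified ones to be lost. Its conditional probability is therefore at most $p^{r_0u-2}$.

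By (9), $\mathsf Ee^{\gamma\Phi}<\infty$ if

$$\bar\Lambda(\gamma)<(1-\delta)\theta_0\quad\text{and}\quad\gamma(\lambda+\delta)<cr_0 .$$

Since $\theta_0\ge\lambda\gamma_0$, every $\gamma<\min\{\gamma_0,cr/\lambda\}$ satisfies both conditions for small $\delta$. ∎

### C. Time-Triggered and Event-Triggered Systems

**Proposition 1.**

*(a) For Poisson events, independent exponential delays, and any fixed $w$ and $\alpha$, the time trigger has $\Phi_\varepsilon\sim2\ell/\ln\ell$ and the event trigger has $\Phi_\varepsilon\sim\ell/\ln\ell$.*

*(b) For a signal as in Th. 2, with the lossy queue or pure loss, every signal-agnostic sampler of mean rate $r$ has $\bar\Lambda(\Gamma)\le cr$. For a centered Wiener signal, the event trigger of mean rate $r=\sigma^2/\alpha^2$ has $\Gamma\le(c+\ln2)\sqrt r/\sigma$.*

*(c) For Poisson events and the lossy queue, the event trigger with $\alpha\ge c/\gamma_0$ has $\Gamma=c/\alpha$. This is optimal among causal samplers of its mean rate $\lambda/\alpha$.*

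*Proof.* *(a) Time trigger.* Lem. 2(a) with $t=\sqrt k$ gives

$$\mathsf P[\Phi\ge k]\ge e^{-\mu t^2/(2w)}\,e^{-\lambda t}(\lambda t)^k/k!=e^{-\frac12k\ln k-O(k)} .$$

By Lem. 2(b), $\Delta$ has a Gaussian tail, so $\mathsf Ez^\Phi=\mathsf M_\Delta(\lambda(z-1))=e^{O(z^2)}$. Markov's inequality with $z=\sqrt k$ gives the matching upper bound.

*Event trigger.* Here $\Phi\ge k$ if and only if no message triggered by the last $k$ events has been received. If exactly $k$ events fall in $(-1,0]$, this has conditional probability at least $e^{-\mu k}$. Conversely, the $i$th gap counted backwards from time $0$ contributes to the ages of at least $\lfloor(k-i+1)/\alpha\rfloor$ of these messages. Thus

$$\frac{e^{-\lambda}\lambda^ke^{-\mu k}}{k!}\le\mathsf P[\Phi\ge k]\le\prod_{n=1}^k\Big(1+\frac\mu\lambda\Big\lfloor\frac n\alpha\Big\rfloor\Big)^{-1}.$$

Both sides are $e^{-k\ln k+O(k)}$. Inverting the two tails proves (a).

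*(b)* For a signal-agnostic sampler, $\mathsf Ee^{\gamma\Phi}\ge\mathsf M_\Delta(\bar\Lambda(\gamma))$. Lem. 2(a) gives $\mathsf P[\Delta>t]\ge e^{-crt}$, which proves the first claim.

For the event trigger, the steps $\pm\alpha$ between messages are fair and independent of each other and of the sending times. With probability $(1-p)p^n$, where $p=e^{-c}$, the last $n$ departed messages are lost and the preceding one is not. With further probability at least $2^{-n}$, their $n$ steps all agree in sign with the remaining increment up to time $0$. Hence $\mathsf P[\Phi\ge n\alpha]\ge(1-p)(p/2)^n$.

*(c)* Write $\Phi=\Phi'+\alpha G$, where $\Phi'$ is the DoI without losses and $G$ is independent with $\mathsf P[G\ge n]=p^n$. Fix $0<\gamma<\gamma_0$ and $\theta=\Lambda(\gamma)$. The age $\tau_i$ of the $i$th last event has $\mathsf Ee^{-\theta\tau_i}=e^{-\gamma i}$.

If $\Phi'\ge k\ge\alpha$, the oldest message triggered by the last $k$ events has not departed. It belongs to an event $i>k-\alpha$. The union and Chernoff bounds give

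$$\mathsf P[\Phi'\ge k]\le\sum_{n\ge0}\mathsf M_L(\theta)^{n+1}e^{-\gamma(k-\alpha+n\alpha)} .$$

The function $\ln\mathsf M_L(\Lambda(\cdot))$ is strictly convex, vanishes at $0$, and equals $c$ at $\gamma_0$. So $\ln\mathsf M_L(\theta)<\gamma c/\gamma_0\le\gamma\alpha$, and the series converges.

Thus $\Phi'$ has decay rate at least $\gamma_0\ge c/\alpha$, while $\alpha G$ has decay rate $c/\alpha$. Optimality follows from Th. 2. ∎

The lower bound for the event trigger in (a) extends to every sampler that sends $O(k)$ messages in a unit interval with $k$ events. So the order $\sqrt\ell$ for Poisson events does require an unbounded peak rate.

### D. Numerical Values

We evaluate Th. 2 for the parameters of [1], namely event rate $0.5$ and exponential service of rate $\mu=0.25$, and add losses with $p=0.1$. Then $\theta_0=0.225$, and the utilization is $r/\mu$.

*Counting signal.* The best decay rate is $\gamma_0=\ln1.45\approx0.372$. A signal-agnostic sampler needs a utilization of at least $\theta_0/(c\mu)\approx0.39$ to approach it. The threshold for general causal samplers is $\lambda\gamma_0/(c\mu)\approx0.32$. This gives the exact limit, in terms of decay rate, of the kind of saving reported in [1].

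*Random walk.* Let each event instead move the signal up or down by one with equal probability. Then $\gamma_0=\ln2.5\approx0.916$, and this value can be approached at every positive utilization. At utilization $0.01$, no signal-agnostic sampler exceeds $0.152$.

These numbers are decay rates. The additive constants of our samplers can be large, and we claim no gain at a particular value such as $\varepsilon=10^{-6}$.

## VI. Conclusions

We determined the optimal DoI tail of stationary samplers without feedback in two network models, under the stated regularity conditions. With independent delays, the optimum is the almost-sure growth of the signal over the optimal AoI quantile. For Poisson events and exponential delays, both triggers of [1] exceed it by a factor of order $\sqrt\ell/\ln\ell$. In a lossy fifo queue, the event trigger with a large enough threshold has the optimal decay rate for Poisson counters. For a centered Wiener signal, the decay rates of both triggers vanish with the utilization, while the optimal one stays constant.
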